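# Approximate Cores, Trusses and Undirected Distances in Constant Adaptive Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dense sub-structures and distances in the *Adaptive Massively Parallel Computation* (AMPC) model. Behnezhad et al. solved connectivity, minimum spanning forest and maximal matching in a constant number of AMPC rounds. They asked whether the same is possible for $k$-cores and $k$-trusses, and whether the model helps with distances. We answer both questions for the approximate versions of these problems.

Fix any constants $\epsilon,\delta,\gamma>0$. Our algorithms are randomized, run in $O(1)$ rounds and use $O(n^\delta)$ space per machine. With $O(m+n^{1+\gamma})$ total space, they approximate the local density of *every* vertex within $1+\epsilon$ and its core number within $2+\epsilon$. With the same resources, they approximate single-source distances within $1+\epsilon$ in undirected graphs with polynomially bounded positive integer weights. Truss numbers are approximated within $3+\epsilon$ using $O(\alpha m+m^{1+\gamma})$ total space, where $\alpha$ is the arboricity. The factor 2 for core numbers is optimal, unless every problem in P has a constant-round AMPC algorithm with polynomial total space.

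## 1 Introduction

In the Massively Parallel Computation (MPC) model, a graph is spread over machines with small memory, which exchange messages in rounds. A machine receives all its data before a round starts, so following a long chain of dependencies takes many rounds. The AMPC model [7] adds a distributed hash table that machines may read adaptively during a round.

Behnezhad et al. [8] showed that this suffices to solve connectivity, minimum spanning forest and maximal matching in $O(1)$ rounds. They left two families of problems open: $k$-core, $k$-truss and their relatives [8, Section 5.7], and distance problems [8, Section 7].

Their algorithms make final decisions from a local view. For example, an edge found by a truncated run of Prim's algorithm certainly belongs to the minimum spanning forest. The open problems resist this approach. Certifying that a vertex lies outside the $k$-core may involve most of the graph, and contracting explored regions distorts distances. To our knowledge, no constant-round algorithm with the approximation guarantees below was known for general graphs.

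| Problem | AMPC, this paper | AMPC, previous | MPC |
|---|---|---|---|
| $(2+\epsilon)$ core numbers | $O(1)$ | — | $\tilde O(\sqrt{\log n})$ [19], see also [28] |
| $(1+\epsilon)$ local densities | $O(1)$ | — | $\tilde O(\sqrt{\log n})$ for the maximum [19] |
| $(3+\epsilon)$ truss numbers | $O(1)$ | — | $O(\log n)$ by peeling |
| Order with $(2+\epsilon)\alpha$ later neighbors | $O(1)$ | $O(\log\alpha)$, deterministic [25] | $\tilde O(\sqrt{\log n})$ [19], see also [28] |
| $(1+\epsilon)$ undirected single-source distances | $O(1)$ | — | $\mathrm{poly}\log n$ [2, 13, 27] |

**Table 1:** Rounds needed with $O(n^\delta)$ space per machine. Our algorithms are randomized and use $O(m+n^{1+\gamma})$ total space, or $O(\alpha m+m^{1+\gamma})$ for trusses.

### 1.1 Our Contribution

Table 1 lists our results. The bound $O(m+n^{1+\gamma})$ is the total space that [8] uses for constant-round matching. It is linear once $m\ge n^{1+\gamma}$.

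**Cores and trusses.** We approximate the local density of every vertex in a hypergraph of constant rank (Theorem 1). Core and truss numbers follow, and the same process yields a peeling order (Theorem 2).

Approximate peeling takes $\Theta(\log n)$ steps. If each step read only a constant number of neighbors, a machine could evaluate $\Omega(\log n)$ steps in one round by recursion. There are two obstacles. A sample of constant size errs with constant probability, and one wrong deletion can destroy a core. Moreover, a vertex may have many neighbors of which only a few still matter, and these few must be found.

Our algorithm therefore never deletes a vertex. Each vertex has a *height*, which moves up or down according to a noisy estimate of its load. A constant fraction of the estimates may be wrong. We prove that after $O(\log n)$ steps, with high probability, every vertex whose density is not close to the tested threshold has a height of the correct sign. Relevant neighbors are found by filtering a sample with old heights, where older heights may be read for exponentially more neighbors. When the filter overflows, the vertex moves up, and a potential function shows that this is harmless.

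The height update is a multiplicative weights scheme for dense subgraphs, as in [4]. Recursion with constant amortized branching was used for matchings by Kapralov et al. [23]. Filtering with old information comes from Ghaffari's local algorithm for maximal independent set [18]. Our contribution is a process that tolerates both sampling errors and overflows with a guarantee for every vertex.

**Distances.** We approximate single-source distances within $1+\epsilon$ (Theorem 3). In MPC, any finite approximation needs $\Omega(\log n)$ rounds under the 1-vs-2-Cycle conjecture. Our estimates also satisfy the triangle inequality along every edge, a strengthening studied in [29].

We use a sampled hierarchy as in hopset constructions [15, 22], with one truncated Dijkstra search per vertex and level. Higher levels are discounted, as in [2, 17]. We also discount the first few edges of each walk, which makes walks with $O(1)$ edges *exactly* optimal. This gives the triangle inequality, which lets us reduce the total space with the sampling scheme of Assadi, Hoppenworth and Sundaresan [3].

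## 2 Model

We use the model of [7, 8]. Every machine has $S=\Theta(n^\delta)$ words of $O(\log n)$ bits. During a round, it may make $O(S)$ adaptive reads from the table written in the previous round, and $O(S)$ writes to the next table. Each read or write concerns $O(1)$ words. The *total space* is $S$ times the number of machines. Sorting and prefix sums on polynomially many items take $O(1)$ rounds and linear total space [20].

Throughout, $\epsilon,\delta,\gamma\in(0,1)$ are constants, $\eta=\min(\delta,\gamma)/4$, and $n$ is sufficiently large. An event holds *with high probability* (w.h.p.) if its failure probability is below any prescribed inverse polynomial in $n$. We write $C$ for a sufficiently large constant. An *$a$-approximation* of $x$ is a value in $[x/a,x]$.

## 3 Cores & Trusses

In this section $G=(V,E)$ is a hypergraph with $n$ vertices and $m\le\mathrm{poly}(n)$ edges. Each edge has between 1 and $r$ vertices, for a constant $r\ge2$, and edges may be repeated. Let $E[Y]$ be the edges contained in $Y\subseteq V$.

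The *core number* $\mathrm{core}(v)$ is the largest $k$ such that $v$ lies in a set $Y$ whose vertices each belong to at least $k$ edges of $E[Y]$.

For $\lambda>0$, the function $|E[Y]|-\lambda|Y|$ is supermodular, so it has a unique largest maximizer $D_\lambda$. The *local density* of $v$ is $\rho(v)=\sup\{\lambda:v\in D_\lambda\}$, or 0 if $v$ is isolated [12, 30]. The largest local density is $\rho^*=\max_{Y\ne\emptyset}|E[Y]|/|Y|$.

**Theorem 1.** *For every constant $r$, an AMPC algorithm w.h.p. computes a $(1+\epsilon)$-approximation of $\rho(v)$ for all vertices $v$, in $O(1)$ rounds and $O(m+n^{1+\gamma})$ total space.*

The *truss number* of an edge of a simple graph is the largest $k$ such that the edge lies in a subgraph where every edge is in at least $k$ triangles.

**Corollary 3.1.** *In a simple graph of arboricity $\alpha$, w.h.p. and in $O(1)$ rounds, one can compute*

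1. *$(2+\epsilon)$-approximations of all core numbers, using $O(m+n^{1+\gamma})$ total space;*
2. *$(3+\epsilon)$-approximations of all truss numbers, using $O(\alpha m+m^{1+\gamma})$ total space, where isolated vertices are ignored.*

**Theorem 2.** *With the resources of Theorem 1, one can w.h.p. partition the vertices of a graph into $O(\log n)$ ordered layers, so that each vertex has at most $(2+\epsilon)\rho^*\le(2+\epsilon)\alpha$ neighbors in its own and later layers.*

**Proposition 3.2.** *Suppose that for some constant $a<2$ and every $\delta>0$, core numbers of graphs can be $a$-approximated in $O(1)$ rounds with polynomial total space. Then, for every $\delta>0$, every problem in P can be solved in $O(1)$ rounds with polynomial total space.*

The last three statements are proved in Appendix A. We need the following standard facts.

**Lemma 3.3.** *Let $\lambda>0$.*

1. *If $W\subseteq D_\lambda$, at least $\lambda|W|$ edges of $E[D_\lambda]$ meet $W$.*
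2. *If $W\cap D_\lambda=\emptyset$, at most $\lambda|W|$ edges of $E[D_\lambda\cup W]$ meet $W$.*
3. *The sets $D_\lambda$ shrink as $\lambda$ grows, and $\rho(v)\le\mathrm{core}(v)\le r\rho(v)$.*

*Proof.* For (1) and (2), compare $D_\lambda$ with $D_\lambda\setminus W$ and $D_\lambda\cup W$. For $\lambda'>\lambda$, applying both parts to $W=D_{\lambda'}\setminus D_\lambda$ shows that $W$ is empty.

Part (1) for single vertices gives $\rho(v)\le\mathrm{core}(v)$. Now let $E[Y]$ have minimum degree at least $k$, and let $W=Y\setminus D_\lambda$. At least $k|W|/r$ edges of $E[Y]$ meet $W$. By (2), $W$ is empty whenever $\lambda<k/r$. ∎

### 3.1 Testing One Threshold

We assume $\epsilon\le1/20$ and prove an approximation factor of $1+O(\epsilon)$. Define the constants

$$q=\lceil\epsilon^{-2}\ln(8r/\epsilon)\rceil,\qquad c=\lceil3r^2q/\epsilon\rceil,\qquad M=\lceil4r/\epsilon\rceil,\qquad\Lambda=3rcM.$$

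The process has $L=\lceil Cc\ln n\rceil$ steps, divided into blocks of $\tau=\lfloor\eta\log_\Lambda n\rfloor$ steps.

A *probe* of $v$ is a pair $\pi=(e,\xi)$, where $e\ni v$ is an edge and $\xi\in\{1,\dots,c\}^e$ assigns an offset to each of its vertices. For a vector $h$ of integer heights, let

$$\mathrm{gap}(\pi,h)=h_v+\xi_v-\min_{u\in e}(h_u+\xi_u).$$

Intuitively, an edge adds load to its lowest vertex, and the offsets break near-ties.

> **Algorithm 1.** DensityTest$(G,\lambda)$, where $\lambda\ge q$
>
> 1. Set $h_v(0)=0$ for all $v$.
> 2. For $t=0,\dots,L-1$, and for each vertex $v$ in parallel:
>    - For each edge $e\ni v$, independently with probability $q/\lambda$, add a probe $(e,\xi)$ with fresh uniform offsets to the set $R(v,t)$.
>    - For $0\le j\le(t\bmod\tau)$, let $R_j(v,t)=\{\pi\in R(v,t):\mathrm{gap}(\pi,h(t-j))\le2q+cj\}$.
>    - If $|R_j(v,t)|\ge cM^j$ for some such $j$, let $Z_v(t)=c$. Otherwise let $Z_v(t)=|R_0(v,t)|$.
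>    - Set $h_v(t+1)=h_v(t)+Z_v(t)-q$.
> 3. Accept the vertices with $h_v(L)>0$.

We omit the arguments $v,t$ when they are clear. Since $0\le Z\le c$, a gap changes by at most $c$ per step. Therefore

$$R_0\subseteq R_1\subseteq\cdots,\qquad\text{and}\qquad\mathrm{gap}(\pi,h(t))\le2q+2cj\ \text{ for }\pi\in R_j.\tag{1}$$

The definition of $Z$ gives

$$\min(|R_0|,c)\le Z\le\sum_{j\ge0}M^{-j}|R_j|.\tag{2}$$

Let $\mathbb E_t$ denote expectation conditioned on the probes of all steps before $t$. These probes determine $h(0),\dots,h(t)$ and are independent of the probes of step $t$.

We first show that vertices of low density sink.

**Lemma 3.4.** *W.h.p., every vertex outside $D_{e^{-5\epsilon}\lambda}$ has $h_v(L)<0$.*

*Proof.* Let $U$ be the set of these vertices and let $\theta=\epsilon/(4c)$. Fix a step $t$. Put $y_v=\exp(\theta h_v(t))$ and $\Psi(t)=\sum_{v\in U}y_v$. For an edge $e$ meeting $U$, put $y_e=\min_{u\in e\cap U}y_u$. Apply Lemma 3.3(2) to $W=\{v\in U:y_v>x\}$ and integrate over $x>0$. This yields

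$$\sum_{e:\,e\cap U\ne\emptyset}y_e\le e^{-5\epsilon}\lambda\,\Psi(t).$$

Let $v\in U$. If a probe $(e,\xi)$ belongs to $R_j(v,t)$, then (1) gives $h_v(t)\le\min_{u\in e}h_u(t)+c+2q+2cj$. Since $2q\le c$, it follows that $y_v\le(1+\epsilon)2^jy_e$.

Now fix an edge $e$ and draw uniform offsets for it. The number of its vertices with gap at most $2q$ is at most one plus the number of pairs whose shifted heights differ by at most $2q$. Its expectation is thus at most

$$1+\binom r2\frac{4q+1}{c}\le1+\epsilon.$$

Hence $e$ contributes at most $(1+\epsilon)q/\lambda$ probes to the sets $R_0(\cdot,t)$ in expectation. For each $j\ge1$, it contributes at most $rq/\lambda$ probes to the sets $R_j(\cdot,t)$. By (2),

$$\sum_{v\in U}y_v\,\mathbb E_tZ_v(t)\le\frac q\lambda(1+\epsilon)\Big(1+\epsilon+r\sum_{j\ge1}(2/M)^j\Big)\sum_ey_e\le q\,e^{-2\epsilon}\,\Psi(t).$$

As $\theta Z\le\epsilon/4$, we have $\exp(\theta Z)\le1+(1+\epsilon)\theta Z$. Consequently,

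$$\mathbb E_t\Psi(t+1)\le e^{-\theta q}(1+\theta qe^{-\epsilon})\Psi(t)\le e^{-\theta q\epsilon/2}\Psi(t)\le e^{-1/(8c)}\Psi(t).$$

Thus $\mathbb E\Psi(L)\le n^{1-C/8}$. A vertex of $U$ with $h_v(L)\ge0$ forces $\Psi(L)\ge1$, so Markov's inequality completes the proof. ∎

For vertices of high density we use a different argument. We construct a fixed height profile under which each of them has surplus load, and then show that the process rises relative to this profile. The profile is used only in the analysis.

For an integer vector $g$, let $p_{e,v}(g)$ be the probability, over uniform offsets, that $v$ minimizes $g_u+\xi_u$ among $u\in e$. Ties count as minimizing.

**Lemma 3.5.** *Let $D=D_{e^{6\epsilon}\lambda}$ and $\Gamma=c(1+\epsilon^{-1}\ln n)$. There is an integer vector $g\in[-\Gamma,0]^D$ such that every $v\in D$ satisfies*

$$P_v:=\sum_{e\in E[D]:\,v\in e}p_{e,v}(g)\ge(1+4\epsilon)\lambda.$$

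*Proof.* Start with $g=0$. While some vertex $v$ violates the inequality, decrease $g_v$ by one.

Let $p'_{e,v}(g)$ be the probability that $v$ is the *unique* minimizer. At all times, every vertex with $g_v<0$ satisfies

$$\sum_{e\in E[D]:\,v\in e}p'_{e,v}(g)<(1+4\epsilon)\lambda.$$

Indeed, by integrality, $p'_{e,v}$ just after a decrease of $g_v$ equals $p_{e,v}$ just before it. Decreasing other coordinates can only reduce $p'_{e,v}$.

For $i\ge0$, let $W_i=\{v\in D:g_v<-ic\}$. If an edge of $E[D]$ meets $W_{i+1}$, all its minimizers lie in $W_i$. Its minimizer is unique with probability at least $1-\binom r2/c\ge e^{-\epsilon}$. By Lemma 3.3(1),

$$e^{-\epsilon}\cdot e^{6\epsilon}\lambda|W_{i+1}|\le(1+4\epsilon)\lambda|W_i|.$$

Hence $|W_i|\le e^{-\epsilon i}n$. No coordinate ever falls below $-\Gamma$, so the procedure terminates with the required vector. ∎

Given the earlier steps, $|R_0|$ is a sum of independent indicators. If its mean is at least $\mu$, then $\mathbb E_t\exp(-\epsilon|R_0|)\le\exp(-(1-e^{-\epsilon})\mu)$. Together with (2), this shows that

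$$\mathbb E_t\,e^{-\epsilon Z}\le2e^{-\epsilon(1-\epsilon/2)\mu}\qquad\text{whenever }0\le\mu\le\min(\mathbb E_t|R_0|,c).\tag{3}$$

**Lemma 3.6.** *W.h.p., every vertex of $D_{e^{6\epsilon}\lambda}$ has $h_v(L)>0$.*

*Proof.* Take $D,g,P_v$ from Lemma 3.5. For $v\in D$, put $x_v(t)=h_v(t)-g_v$ and $z_v(t)=\exp(-\epsilon x_v(t))$. We prove by induction that $\mathbb Ez_v(t)\le4^{-t}$ for all $v\in D$. This holds for $t=0$ because $g\le0$.

Fix $v$ and $t$. Give each edge $e\in E[D]$ containing $v$ the weight $\omega_e=p_{e,v}(g)/P_v$. These weights sum to one and do not depend on the probes. Call $e$ *lagging* if it contains a vertex $u$ with $x_u(t)<x_v(t)-2q$.

*Case 1: the lagging edges have total weight at most $\epsilon$.* Suppose $e$ is not lagging and its offsets make $v$ a minimizer for $g$. Then the gap for $h(t)$ is at most $2q$. Therefore

$$\mathbb E_t|R_0|\ge\frac q\lambda(1-\epsilon)P_v\ge(1+2\epsilon)q.$$

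Since $(1-\epsilon/2)(1+2\epsilon)\ge1+\epsilon$, inequality (3) gives $\mathbb E_tz_v(t+1)\le2e^{-\epsilon^2q}z_v(t)$.

*Case 2: the lagging edges have total weight more than $\epsilon$.* Each of them contains a vertex $u$ with $z_u(t)\ge e^{2\epsilon q}z_v(t)$. The height of $v$ drops by at most $q$, so

$$z_v(t+1)\le e^{\epsilon q}z_v(t)\le\frac{e^{-\epsilon q}}{\epsilon}\sum_e\omega_e\sum_{u\in e}z_u(t).$$

In either case, $\mathbb E_tz_v(t+1)$ is at most the sum of the two bounds. Taking expectations and using the choice of $q$,

$$\mathbb Ez_v(t+1)\le\Big(2e^{-\epsilon^2q}+\frac r\epsilon e^{-\epsilon q}\Big)4^{-t}\le4^{-t-1}.$$

Finally, $h_v(L)\le0$ implies $z_v(L)\ge e^{-\epsilon\Gamma}$. This has probability at most $e^{c(1+\ln n)}4^{-L}$, and a union bound completes the proof. ∎

### 3.2 Implementation

**Lemma 3.7.** *Suppose all probes are stored in the hash table, and there are $N$ of them. Then Algorithm 1 runs in $O(1)$ rounds and $O(N+n^{1+\eta})$ total space.*

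*Proof.* There are $\lceil L/\tau\rceil=O(1)$ blocks. Consider a block starting at step $t_0$, with $h(t_0)$ known.

For $0\le i<\tau$, the set $R_i(v,t_0+i)$ depends only on $h(t_0)$ and the probes. We compute all these sets by lookups and sorting. If the set has at least $cM^i$ elements, we store an overflow flag. Otherwise we store the set.

We now describe a recursive procedure $\mathrm{Eval}(v,i)$, run on one machine, that returns $h_v(t_0),\dots,h_v(t_0+i)$. For $i=0$ it makes one query. The call $\mathrm{Eval}(v,i+1)$ first runs $\mathrm{Eval}(v,i)$, and then finds $Z_v(t_0+i)$ as follows.

It reads the stored set $R_i$. For $j=i-1,\dots,0$, it extracts $R_j$ from $R_{j+1}$ by calling $\mathrm{Eval}(u,i-j)$ for every vertex $u$ of every probe in $R_{j+1}$. This is valid by (1). At the first overflow, including the stored flag, it stops with $Z=c$. Hence it only scans a set $R_{j+1}$ when that set has fewer than $cM^{j+1}$ probes.

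The maximum number $F_i$ of queries made by $\mathrm{Eval}(\cdot,i)$ satisfies

$$F_{i+1}\le F_i+1+cM^i+\sum_{j=0}^{i-1}rcM^{j+1}F_{i-j}.$$

By induction, the right side is at most $(2+c+2rcM)\Lambda^i\le\Lambda^{i+1}$. So $\mathrm{Eval}(v,\tau)$ always makes at most $n^\eta$ queries. We run it for all vertices in one round, assigning $S/n^\eta$ vertices to each machine. ∎

### 3.3 Reducing the Total Space

*Proof of Theorem 1.* Replace each edge by $2rq$ copies, which multiplies all local densities by $2rq$. By Lemma 3.3(3), every non-isolated vertex now has $\rho(v)\ge2q$.

Test all thresholds $\lambda=qe^{i\epsilon}$, $i\ge0$, up to the number of edges. Let $\hat\rho(v)$ be $e^{-5\epsilon}$ times the largest threshold that accepts $v$, or 0 if there is none. By Lemmas 3.4 and 3.6, w.h.p.

$$e^{-12\epsilon}\rho(v)\le\hat\rho(v)\le\rho(v)\qquad\text{for all }v.$$

It remains to bound the space. For threshold $\lambda$, an edge generates $O(\log n/\lambda)$ probes in expectation.

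*Large thresholds.* Over all $\lambda>\log n$, an edge generates $O(1)$ probes in expectation, since the thresholds grow geometrically. A machine reads $S$ edges once and writes all their probes, of which there are $O(S)$ w.h.p. by a Chernoff bound. By Lemma 3.7, these tests run in parallel in $O(m+n^{1+\eta}\log n)$ total space.

*Small thresholds.* First run one more test, with threshold $2\log n$, and let $H$ be the accepted set. Then

$$D_{2e^{6\epsilon}\log n}\subseteq H\subseteq D_{2e^{-5\epsilon}\log n}\subseteq D_{e^{6\epsilon}\log n}.$$

Obtain $G'$ by removing the vertices of $H$ from every edge and discarding empty edges. By the first inclusion and Lemma 3.3(2), $G'$ has $O(n\log n)$ edges.

For $Y\subseteq V\setminus H$, the number of edges of $G'$ inside $Y$ is $|E[Y\cup H]|-|E[H]|$. So for every $\mu\le e^{6\epsilon}\log n$, the set $D_\mu$ of $G'$ equals $D_\mu\setminus H$. We may therefore run the tests with $\lambda\le\log n$ on $G'$, and accept $H$ in addition. These tests generate $O(n\log^2n)$ probes w.h.p., which we produce by giving each machine $S/\log n$ edges. The total space is $O(m+n^{1+\gamma})$. ∎

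## 4 Distances

Let $G=(V,E,w)$ be a simple undirected graph with integer weights in $[1,\mathrm{poly}(n)]$ and a source $s$. A function $\phi:V\to[0,\infty]$ is *feasible* on $G$ if $\phi(s)=0$ and $\phi(v)\le\phi(u)+w(uv)$ for both orientations of every edge. A feasible function satisfies $\phi(v)\le d_G(s,v)$.

**Theorem 3.** *An AMPC algorithm w.h.p. computes a feasible function $\phi$ with $\phi(v)\ge(1-\epsilon)d_G(s,v)$ for all $v$, in $O(1)$ rounds and $O(m+n^{1+\gamma})$ total space.*

We first give an algorithm that uses more total space. Assume that $1/\epsilon$ is an integer, and let

$$b=2/\epsilon,\qquad K=\lceil Cn^\eta\ln n\rceil,\qquad\ell=\lceil C/\eta\rceil.$$

The graphs $Q_i$ below may be dense. For $i\ge1$ they are never written down.

> **Algorithm 2.** Distances$(G,s)$
>
> 1. Let $V_0=V$ and $Q_0=G$.
> 2. For $i=0,\dots,\ell-1$:
>    - For $x\in V_i$, let $N_i(x)$ be the first $K$ vertices settled by Dijkstra's algorithm from $x$ in $Q_i$, or the whole component of $x$ if it is smaller.
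>    - Obtain $Q_i^+$ from $Q_i$ by adding an undirected *shortcut* $xy$ of weight $d_{Q_i}(x,y)$ for all $x\in V_i$ and $y\in N_i(x)\setminus\{x\}$.
>    - Let $V_{i+1}$ contain $s$, and each other vertex of $V_i$ independently with probability $n^{-\eta}$.
>    - In $Q_{i+1}$, join distinct $x,y\in V_{i+1}$ if $Q_i^+$ has a walk between them with at most $4b$ edges. The weight of $xy$ is $1-\epsilon$ times the least weight of such a walk.
> 3. Let $\phi_\ell(s)=0$. For $i=\ell-1,\dots,0$ and $y\in V_i$, let $\phi_i(y)$ be the least *price* of a walk in $Q_i^+$ from $V_{i+1}$ to $y$, or $\infty$ if there is none. The price of $v_0,\dots,v_k$ is
> $$\phi_{i+1}(v_0)+(1-\epsilon)\sum_{j\le2b+1}w(v_{j-1}v_j)+\sum_{j>2b+1}w(v_{j-1}v_j).$$
> 4. Return $\phi_0$.

The sets $N_i(x)$ are fixed before $V_{i+1}$ is drawn. So w.h.p. every $N_i(x)$ of size $K$ meets $V_{i+1}$. Also $V_\ell=\{s\}$ w.h.p. We condition on these events.

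**Lemma 4.1.** *Each $\phi_i$ is feasible on $Q_i$, and $\phi_i(y)\ge(1-\epsilon)^\ell d_G(s,y)$ for all $y\in V_i$.*

*Proof.* The empty walk at $s$ has price 0. Appending an edge to a walk raises its price by at most the weight of that edge. This proves feasibility.

By induction on $i$, every edge $xy$ of $Q_i^+$ has weight at least $(1-\epsilon)^id_G(x,y)$. For $i<\ell$, it therefore contributes at least $(1-\epsilon)^\ell d_G(x,y)$ to a price. The lower bound follows by downward induction and the triangle inequality. ∎

The next lemma shows that a constant number of edges suffices, without any further loss.

**Lemma 4.2.** *If $i<\ell$ and $\phi_i(y)$ is finite, it is the price of a walk with at most $4b$ edges.*

*Proof.* Among the walks of least price, take one $v_0,\dots,v_k$ with the fewest edges. Suppose that $k\ge4b+1$.

The edges in positions $2b+2,\dots,4b+1$ are not discounted. Let $W$ be their total weight, and split them into $b$ consecutive pairs. Some pair, leading from $v_j$ to $v_{j+2}$ with $2b+1\le j\le4b-1$, has weight at most $W/b$. Hence $d_{Q_i}(v_j,v_{j+2})\le W/b$.

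If $v_{j+2}\in N_i(v_j)$, replace the pair by a shortcut, or remove it if $v_{j+2}=v_j$. The walk has fewer edges and no larger price, a contradiction.

Otherwise $|N_i(v_j)|=K$, so there is a vertex $p\in N_i(v_j)\cap V_{i+1}$. It satisfies $d_{Q_i}(v_j,p)\le W/b$. The walk $v_0,\dots,v_j,p$ has at most $4b$ edges, and $\phi_{i+1}$ is feasible on $Q_{i+1}$. Therefore

$$\phi_{i+1}(p)\le\phi_{i+1}(v_0)+(1-\epsilon)\sum_{a\le j}w(v_{a-1}v_a)+W/b.$$

Consider the walk $p,v_j,\dots,v_k$, omitting the first edge if $p=v_j$. It has fewer than $k$ edges. The edges formerly in positions $j+1,\dots,4b+1$ are now among its first $2b+1$ edges.

Thus every edge counted in $W$ is now discounted, either in the bound on $\phi_{i+1}(p)$ or in the new walk. The price changes by at most $2W/b-\epsilon W=0$, again a contradiction. ∎

**Lemma 4.3.** *Algorithm 2 can be implemented in $O(1)$ rounds and $O(mK+nK^2)$ total space.*

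*Proof.* We use source detection [26]. Each vertex holds pairs (value, name) with distinct names. In a *relaxation with factor $\beta$*, each pair $(f,a)$ at $x$ is offered to each neighbor $y$ as $(f+\beta w(xy),a)$. A vertex keeps the least value for each name among its old pairs and the offers.

We *trim* each list to its $K+1$ lexicographically smallest pairs. Trimming after every relaxation gives the same result as trimming only at the end. Indeed, a pair dropped at $x$ is preceded by $K+1$ pairs with other names, and these names also precede it wherever it would be forwarded.

A trimmed relaxation over $G$, or over the shortcuts of one level, takes $O(1)$ sorts of $O(mK+nK^2)$ items. The other graphs are handled recursively:

- To relax over $Q_i^+$, relax separately over $Q_i$ and over the shortcuts of level $i$, and merge the results.
- To relax over $Q_{i+1}$ with factor $\beta$, start with empty lists outside $V_{i+1}$. Relax $4b$ times over $Q_i^+$ with factor $(1-\epsilon)\beta$, and keep the lists of $V_{i+1}$.

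As $b$ and $\ell$ are constants, each of these relaxations takes $O(1)$ rounds.

To construct level $i$, place the pair $(0,x)$ at each $x\in V_i$ and relax once over $Q_i$ with factor 1. Each vertex learns its $K$ lightest edges in $Q_i$, or all its edges if it has fewer. Then, in one adaptive round, run Dijkstra's algorithm from each $x$ on these lists until $K$ vertices are settled or none can be added.

This is a valid run on $Q_i$. While fewer than $K$ vertices are settled, the list of each settled vertex contains a lightest edge from it to an unsettled vertex, if there is one. Each run makes $O(K^2)\le S$ queries, and yields $N_i(x)$ with exact distances.

To compute $\phi_i$, use a single name and start with the values $\phi_{i+1}$. Relax over $Q_i^+$, first $2b+1$ times with factor $1-\epsilon$ and then $2b-1$ times with factor 1. Every resulting value is at least the price of some walk. Every walk with at most $4b$ edges is considered at its exact price. By Lemma 4.2, the result is $\phi_i$. ∎

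### 4.1 Reducing the Total Space

We now reduce the problem to a constant number of sparse instances. The reduction adapts the streaming algorithm of [3], which uses reweighting in the manner of Clarkson [11]. It relies on feasibility, which arbitrary approximate distances do not have.

We use the spanner algorithm of Baswana and Sen as a black box. Each of its $k$ phases consists of a constant number of sorts of the edge list; see also [9].

**Proposition 4.4** ([5]). *For every constant integer $k\ge1$, one can w.h.p. compute a subgraph with $O(n^{1+1/k}\log n)$ edges that preserves all distances within a factor $2k-1$, in $O(1)$ rounds and $O(m+n)$ total space.*

*Proof of Theorem 3.* Let $H$ be such a subgraph for $k=\lceil1/\eta\rceil$. We run Algorithm 2 with $\epsilon/\ell$ in place of $\epsilon$, so the factor in Lemma 4.1 is at least $1-\epsilon$. A first run on $H$ identifies the component of $s$, as the set of vertices with finite value. We may thus assume that $G$ is connected.

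Let $B=\lceil n^\eta\rceil$ and $I=\lceil6k/(\eta\epsilon)\rceil$. Give each edge the *importance* $\mu_e=1$, and write $\mu(E)$ for the current total. For $t=1,\dots,I$:

1. Put each edge into $E_t$ independently with probability $\min\{1,\,CnB\ln n\cdot\mu_e/\mu(E)\}$.
2. Run Algorithm 2 on $H\cup E_t$, and call the result $\psi_t$.
3. Call an edge $uv$ *violated* if $|\psi_t(u)-\psi_t(v)|>w(uv)$. Multiply the importance of each violated edge by $B$.

The values of $\psi_t$ are polynomially bounded multiples of a fixed rational constant. So $\psi_t$ lies in a fixed family of $n^{O(n)}$ functions. Consider a member of this family whose violated edges have total importance more than $\mu(E)/B$. The probability that $E_t$ misses all these edges is at most $n^{-Cn}$. Since $\psi_t$ violates no edge of $E_t$, a union bound shows that w.h.p. it is not such a member.

Hence $\mu(E)$ at most doubles in each iteration, and never exceeds $2^Im$. An edge violated $j$ times has importance $B^j$, so $j\le3/\eta$.

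Feasibility on $H$ gives $|\psi_t(u)-\psi_t(v)|\le2k\,w(uv)$ for every edge, including violated ones. The average $\bar\psi$ of the $I$ functions therefore satisfies

$$|\bar\psi(u)-\bar\psi(v)|\le\Big(1+\frac{6k}{\eta I}\Big)w(uv)\le(1+\epsilon)w(uv).$$

Distances in a subgraph are at least those in $G$, so $\bar\psi(v)\ge(1-\epsilon)d_G(s,v)$. Thus $\bar\psi/(1+\epsilon)$ is feasible on $G$ and is at least $(1-2\epsilon)d_G(s,\cdot)$. Rescaling $\epsilon$ gives the stated accuracy.

There are $O(1)$ iterations. Steps 1 and 3 use $O(m+n)$ space. W.h.p., $H\cup E_t$ has $O(n^{1+\eta}\log n)$ edges, so Step 2 uses $O(n^{1+2\eta}\log^2n)=O(n^{1+\gamma})$ space by Lemma 4.3. ∎

## 5 Related Work

**Adaptive Massively Parallel Algorithms.** After [8], the total space was reduced for maximal matching [6] and for connectivity [24]. Hajiaghayi et al. [21] approximate minimum cuts in $O(\log\log n)$ rounds. The work closest to Section 3 is that of Latypov et al. [25]. They deterministically compute layers with $(2+\epsilon)\alpha$ later neighbors in $O(\log\alpha)$ rounds, or with $O(\alpha^{1+\epsilon})$ later neighbors in $O(1)$ rounds. Theorem 2 obtains the smaller degree and the smaller round count together, using randomization.

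**Cores and Distances in MPC.** Core decomposition was studied in [16, 19], and more recent trade-offs between rounds and approximation for peeling appear in [28]. For distances, polylogarithmic round bounds follow from hopsets [13] and from parallel algorithms [2, 27]. Dory and Matar [14] reach $\mathrm{poly}(\log\log n)$ rounds on unweighted graphs, using one machine with near-linear memory.

## 6 Conclusion and Open Problems

We gave constant-round AMPC algorithms for the approximate versions of the sub-structure and distance problems raised in [8]. The approximation factor for core numbers matches the threshold at which the problem becomes P-hard.

Several questions remain. Our total space is superlinear on very sparse graphs, and we do not settle the question of [8] on linear total space when $m=O(n)$. The number of rounds is polynomial in $r$, $1/\epsilon$ and $1/\eta$ for densities, but it is $(1/(\epsilon\eta))^{O(1/\eta)}$ for distances. We have not evaluated the algorithms experimentally, and we do not know whether the factor 3 for trusses is optimal.

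## A Deferred Proofs from Section 3

*Proof of Corollary 3.1.* By Lemma 3.3(3), a $(1+\epsilon/r)$-approximation of $\rho(v)$ is an $(r+\epsilon)$-approximation of $\mathrm{core}(v)$. Taking $r=2$ gives the first part.

Truss numbers are the core numbers of the rank-3 hypergraph whose vertices are the edges of the graph and whose edges are its triangles. To list the triangles, take each edge $uv$ with $\deg(u)\le\deg(v)$ and look up $vx$ for every neighbor $x$ of $u$. There are $\sum_{uv}\min(\deg(u),\deg(v))\le2\alpha m$ lookups [10]. We distribute them by prefix sums and remove duplicate triangles by sorting.

The hypergraph has $m\le n^2$ vertices and $O(\alpha m)$ edges. Apply Theorem 1 with $\delta/2$ in place of $\delta$. ∎

*Proof of Proposition 3.2.* Anderson and Mayr [1] showed that for every constant $a<2$, it is P-hard under logspace reductions to $a$-approximate the largest core number of a graph. It suffices to perform such a reduction in $O(1)$ rounds.

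For each output bit, write down the polynomially many configurations of the logspace machine, each with a pointer to its successor. Halting configurations point to themselves. In one round, every configuration follows $S$ pointers and replaces its pointer by the result. After $O(1)$ rounds the initial configuration points to the final one. The resulting graph has polynomial size, so we can run the assumed algorithm on it with a sufficiently small exponent $\delta$. ∎

*Proof of Theorem 2.* We may assume that there is at least one edge. We work in the multigraph with copied edges from the proof of Theorem 1, and bound the number of edges from a vertex to its own and later layers. Dividing by the number of copies gives the theorem.

Let $\lambda=e^{18\epsilon}\max_v\hat\rho(v)$, so that $e^{6\epsilon}\rho^*\le\lambda\le e^{18\epsilon}\rho^*$. Run Algorithm 1 with fresh probes. As $\lambda\ge m/n$, there are $O(n\log n)$ probes w.h.p. The set $D_{e^{-5\epsilon}\lambda}$ is empty, so Lemma 3.4 gives $\sum_tZ_v(t)<qL$ for all $v$.

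*A fractional orientation.* Put

$$\mu_v(t)=\min\Big\{c,\ \frac q\lambda\sum_{e\ni v}p_{e,v}(h(t))\Big\}.$$

Applying (3) at every step gives

$$\mathbb E\exp\Big(\epsilon\sum_t\big((1-\epsilon/2)\mu_v(t)-Z_v(t)\big)\Big)\le2^L.$$

So the sum over $t$ exceeds $L/\epsilon$ with probability at most $(2/e)^L$. Since $1/\epsilon\le\epsilon q$, w.h.p. every vertex satisfies $\sum_t\mu_v(t)\le(1+2\epsilon)qL$. In particular, $\mu_v(t)=c$ in at most $\epsilon L/2$ steps. Define

$$a_{e,v}=\frac1L\sum_{t:\,\mu_v(t)<c}p_{e,v}(h(t)).$$

Every edge has a minimizer for every choice of offsets. Hence, for all vertices $v$ and edges $e=uv$,

$$\sum_{e\ni v}a_{e,v}\le(1+2\epsilon)\lambda,\qquad a_{e,u}+a_{e,v}\ge1-\epsilon.\tag{4}$$

The whole history of a height consists of $L$ increments of $O(1)$ bits, so it fits in $O(1)$ words. The same holds for the set of steps with $\mu_v(t)=c$. Sort the incidences by vertex and give each machine $S$ consecutive ones. The machine reads the two histories for each incidence, and writes one partial sum for each of its vertices and each step. This determines all $\mu_v(t)$, and then all $a_{e,v}$, in $O(m+(n+m/S)\log n)$ space.

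*From the orientation to layers.* Let $\kappa=(1+4\epsilon)\lambda$. Consider a random walk that leaves $u$ along $e$ with probability $a_{e,u}/\kappa$, and otherwise stops. By (4), it stops with probability at least $\epsilon$ in each step. Start one walk at every vertex, and let $x_v$ be the expected total number of visits to $v$. Then

$$1\le x_v\le n/\epsilon,\qquad x_v=1+\sum_{e=uv}x_u\,a_{e,u}/\kappa.\tag{5}$$

Simulate $\Theta(\log^2n)$ independent walks from every vertex, each cut off after $\Theta(\log n)$ steps. A step is a binary search in stored prefix sums, so all walks take one round and $n\cdot\mathrm{poly}\log n$ space. With suitable constants, the cutoff changes each $x_v$ by at most $1/n$. A Chernoff bound then gives, w.h.p., estimates $\hat x_v$ with $e^{-\epsilon}x_v\le\hat x_v\le e^{\epsilon}x_v$.

Place $v$ in layer $\lfloor\epsilon^{-1}\ln\hat x_v\rfloor$. By (5), there are $O(\log n)$ layers. Let $F$ be the set of edges $e=uv$ whose other endpoint $u$ lies in the layer of $v$ or a later one. Each such $u$ has $x_u\ge e^{-3\epsilon}x_v$, so (5) gives $\sum_{e=uv\in F}a_{e,u}\le e^{3\epsilon}\kappa$. Together with (4),

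$$(1-\epsilon)|F|\le(1+2\epsilon)\lambda+e^{3\epsilon}\kappa.$$

Thus $|F|\le(2+O(\epsilon))\rho^*$, and rescaling $\epsilon$ completes the proof. ∎
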